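# Critical Schatten exponents for generic existence of optimal controls: Hilbert space SDEs with additive martingale noise and quadratic control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $dX=Bu\,dt+dM$ in a separable Hilbert space, where $M$ is an arbitrary martingale on a fixed filtered probability space. The control is unconstrained and has quadratic cost. The state costs are Lipschitz and may be random and nonconvex. If their gradients are Lipschitz and $B$ belongs to the Schatten class of order $4$, then for a generic initial state there is a unique optimal control, and every minimizing sequence converges to it. The exponent $4$ is best possible: there is an operator in all the classes of order $p>4$ for which a smooth deterministic cost admits no optimal control on a whole ball of initial states. For Lipschitz state costs that are only semiconcave, and may be random, the critical exponent is $2$.

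## 1. Introduction

Let $M$ be a martingale in a separable Hilbert space $K$, and let $B$ be a bounded operator from a Hilbert space $\mathcal O$ into $K$. We are concerned with the controlled stochastic differential equation (SDE)

$$dX(t)=Bu(t)\,dt+dM(t),\quad 0\le t\le T,\qquad X(0)=x, \tag{1.1}$$

and the cost functional

$$J(x,u)=\mathbb E\Big[\int_0^T\Big(\tfrac12|u(t)|^2+\ell(t,X(t))\Big)dt+h(X(T))\Big]. \tag{1.2}$$

The question is whether $J(x,\cdot)$ attains its minimum among controls adapted to the given filtration, when $\ell$ and $h$ are not convex. The answers are in Theorems 5.1, 6.2 and 6.3.

Our starting point is the work of Al-Hussein [1] on SDEs driven by Hilbert space valued martingales. His necessary conditions presuppose an optimal control, and his sufficient conditions require convexity. Problem (1.1)–(1.2) is the additive noise version of his Example 6.2, with general state costs. In Remark 6.3 he points to the need for a solvability theory for the associated forward-backward equations with martingale noise.

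The obstacle is the absence of compactness in $\omega$. One can obtain compactness by letting the probability space vary [10], but on a fixed space the classical existence theory is for convex problems [18, Chapter 2]. Generic existence can also be obtained by perturbing random targets in the cost, as in [3]. There the perturbations range over a space of random elements, whereas we perturb only the deterministic vector $x$.

The closest earlier result is due to Cardaliaguet and Souganidis [5, Proposition 2.13]. They work in $\mathbb R^d$, with Brownian noise, random data and a Hamiltonian quadratic in the gradient. They obtain existence and uniqueness of optimal trajectories in an almost everywhere sense, using the theory of one-sided Lipschitz transport equations [4]. That method rests on a one-sided bound for the divergence of the optimal feedback. Here the natural bound is proportional to $\operatorname{tr}BB^*$, which may be infinite. On the negative side, Wang and Zhang [17] use Tsirelson's discontinuous path-dependent drift [14] to construct a problem without a strong optimal control. See also [7] for related equations without strong solutions.

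We determine the critical condition on $B$ in the scale of Schatten classes $L_p(\mathcal O,K)$. Consider the assertion that, for every $B\in L_p(\mathcal O,K)$, every martingale and all state costs in a given class, an optimal control exists for a dense set of initial states. The costs may be random.

* For Lipschitz costs with Lipschitz gradients, the assertion holds **if and only if $p\le4$**.
* For Lipschitz semiconcave costs, it holds **if and only if $p\le2$**.

In both positive cases we also prove uniqueness and convergence of minimizing sequences, on a dense $G_\delta$ set of full Gaussian measure. No nondegeneracy, Markov property or restriction on $T$ is needed. State-dependent noise and control constraints are not treated.

The exponent $4$ can be guessed as follows. On $n$ modes where $B$ has size $b$, an optimal control moves the state by about $b^2$. A unit initial vector has components of size about $n^{-1/2}$ there. So the initial state can break ties between competing controls as long as $nb^4$ is small.

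The existence proof has two parts. An exchange argument compares two nearly optimal controls on many scales, in the spirit of the logarithmic estimates of Crippa and De Lellis [8]. For $p=4$, its input is a dimension-free bound on the entropy of the optimal state relative to a Gaussian measure. Exponential integrability of a Gaussian divergence is a familiar hypothesis for flows on Wiener space [2], but we have no such information about the optimal feedback. Instead, optimality bounds the entropy production by the Gaussian divergence of the cost gradients at later times. This is bounded in turn by a small multiple of the entropy plus a constant. We use Ramer's change of variables idea (see [15]), the Maurey–Pisier rotation [13], and a Jacobian computation familiar from optimal transport [12]. The counterexamples combine Tsirelson's mechanism with concentration in high dimension.

Section 2 fixes notation and Section 3 formulates the problem. Section 4 contains the estimates, and Section 5 the existence theorem. Section 6 shows that both exponents are sharp.

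## 2. Preliminary notation

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions, and let $\mathcal P$ be the predictable $\sigma$-algebra. The Hilbert spaces $K$ and $\mathcal O$ are real and separable. The class $L_p(\mathcal O,K)$ consists of the compact operators whose singular values $b_k$ satisfy $\|B\|_p^p=\sum b_k^p<\infty$. We write $N(0,S)$ for the centered Gaussian measure with covariance $S$, and $\operatorname{Ent}(\nu|\gamma)$ for relative entropy. We set $\operatorname{sign}0=1$.

The following standard facts will be used.

**(F1)** For probability measures $\nu,\gamma$ we have $\int f\,d\nu\le \operatorname{Ent}(\nu|\gamma)+\log\int e^f d\gamma$.

**(F2)** Let $q\ge2$, let $g$ be a standard Gaussian vector, and let $W$ be a finite dimensional Brownian motion. For a matrix $A$ and a predictable process $H$,
$$\|Ag\|_{L^q}\le C\sqrt q\,\|A\|_2,\qquad \Big\|\int_0^s\langle H,dW\rangle\Big\|_{L^q}\le C\sqrt q\Big(\int_0^s\|H(t)\|_{L^q}^2dt\Big)^{1/2},$$
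with an absolute constant $C$. See [9] for the second inequality.

**(F3)** A semiconcave function on $\mathbb R^n$ has a second order expansion at almost every point, and its superdifferential is differentiable there [16, Theorem 14.25]. If $\mathcal T$ is Lipschitz and injective on a Borel set $A\subset\mathbb R^n$, then $\int_{\mathcal T(A)}f=\int_A(f\circ\mathcal T)|\det D\mathcal T|$ for $f\ge0$ [11].

**(F4)** For $N\ge2$ independent standard normal variables $g_i$, we have $\mathbb E\max|g_i|\le C\sqrt{\log N}$ and $\operatorname{Var}(\max g_i)\le C/\log N$; see [6].

## 3. Formulation of the control problem

Let $M$ be a càdlàg $K$-valued martingale with $M(0)=0$. The admissible controls form the Hilbert space $\mathcal U$ of predictable $\mathcal O$-valued processes with $\|u\|^2=\mathbb E\int_0^T|u|^2dt<\infty$.

The costs may be random. For each $x$, the process $\ell(\cdot,x)$ is progressively measurable and $h(x)$ is $\mathcal F_T$-measurable. Both are integrable at $x=0$. We use two hypotheses, in which $\varphi$ stands for any of the functions $h(\omega,\cdot)$ and $\ell(t,\omega,\cdot)$, and $L>0$ is a constant.

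**(E1)** $\varphi$ is $L$-Lipschitz and $\varphi-\frac L2|\cdot|^2$ is concave.

**(E2)** $\varphi$ is $L$-Lipschitz and Fréchet differentiable, and $\nabla\varphi$ is $L$-Lipschitz.

Clearly (E2) implies (E1). Under (E1), define $\nabla\varphi(x)$ as $Lx$ minus the subgradient of least norm of $\frac L2|\cdot|^2-\varphi$ at $x$. This is jointly measurable, being a limit of Yosida approximations, and

$$|\nabla\varphi|\le L,\qquad \varphi(x+y)\le\varphi(x)+\langle\nabla\varphi(x),y\rangle+\tfrac L2|y|^2. \tag{3.1}$$

Put $V(x)=\inf_{u\in\mathcal U}J(x,u)$ and $L_1=L(1+T)$. The functions $J(\cdot,u)$ and $V$ are finite and $L_1$-Lipschitz.

The problem is *well posed at $x$* if every minimizing sequence of $J(x,\cdot)$ converges in $\mathcal U$. There is then exactly one optimal control. Let $\mathcal W$ be the set of such $x$. We have $\mathcal W=\{d=0\}$, where

$$d(x)=\lim_{\varepsilon\downarrow0}\operatorname{diam}\{u\in\mathcal U: J(x,u)\le V(x)+\varepsilon\}.$$

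The common Lipschitz bound makes $d$ upper semicontinuous. Hence $\mathcal W$ is a $G_\delta$ set.

## 4. Estimates

We treat two cases together.

* **Case I:** (E1) holds, $B\in L_2(\mathcal O,K)$ and $\gamma=N(0,BB^*)$.
* **Case II:** (E2) holds, $B\in L_4(\mathcal O,K)$ and $\gamma=N(0,(BB^*)^2)$.

Fix $\bar x\in K$. Our aim is to show that $\bar x+x\in\mathcal W$ for $\gamma$-almost every $x$.

By absorbing $\bar x+M(t)$ into the costs, we may assume $\bar x=0$ and $M=0$. The component of a control in $\ker B$ only adds half its squared norm to the cost, and $\gamma$ is carried by the closure of the range of $B$. By the singular value decomposition we may therefore assume

$$K=\mathcal O,\qquad Be_k=b_ke_k,\qquad b_1\ge b_2\ge\dots>0,$$

for an orthonormal basis $(e_k)$. Put $R=B^2$, and let $P_n$ be the projection onto $K_n=\operatorname{span}(e_1,\dots,e_n)$. If the basis is finite, take $n=\dim K$ throughout. Unless stated otherwise, constants $C$ in this section depend only on $L,T,B$.

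We make the initial state random. Let $\mathbf P=\gamma\otimes\mathbb P$, and let $\{\mathbf F_t\}$ be the usual augmentation of $\{\mathcal B(K)\otimes\mathcal F_t\}$. A *family* $u=(u^x)$ is a $\mathcal B(K)\otimes\mathcal P$-measurable process with $\|u\|_\gamma^2=\mathbf E\int_0^T|u|^2dt<\infty$. Set

$$\mathbf J(u)=\int J(x,u^x)\,\gamma(dx),\qquad \mathbf V=\int V\,d\gamma .$$

A family is *$\varepsilon$-optimal* if $\mathbf J(u)\le\mathbf V+\varepsilon$. To a family we attach $z(t)=\int_0^tu\,ds$, the state $X=x+Bz$, and the càdlàg adjoint process

$$Y(t)=\mathbf E\Big[\nabla h(X(T))+\int_t^T\nabla\ell(s,X(s))\,ds\,\Big|\,\mathbf F_t\Big],\qquad |Y|\le L_1 .$$

**Lemma 4.1.** *An $\varepsilon$-optimal family satisfies $\|u+BY\|_\gamma^2\le C\varepsilon$.*

**Proof.** Let $w(t)=u(t)+BY(t-)$. By (3.1), for $\theta>0$,
$$\mathbf V\le\mathbf J(u-\theta w)\le\mathbf J(u)-\theta\|w\|_\gamma^2+C\theta^2\|w\|_\gamma^2 .$$
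Take $\theta=1/(2C)$. ∎

### A perturbation of the initial state

Given $n$ and $0<r\le1$, we use auxiliary randomness, independent of $(x,\omega)$, to define a standard Gaussian vector $\zeta\in K_n$ and a point $\tilde x$ with law $\gamma$. The symbol $\mathbf E$ includes this randomness.

In Case I, put
$$\tilde x=x-\big(1-\sqrt{1-r^2}\big)P_nx+rB\zeta .$$

In Case II, let $W$ be a Brownian motion in $K_n$. The Ornstein–Uhlenbeck equation

$$dx_t=-R^{-1}P_nx_t\,dt+\sqrt2\,B\,dW(t),\qquad x_0=x, \tag{4.1}$$

preserves $\gamma$. Put $s=r^2/2$, $\tilde x=x_s$ and $r\zeta=\sqrt2\,W(s)$.

In both cases define, for $a\in K$, the remainder

$$\rho_\varphi(a)=\sup_{v\in K_n,\ |v|\le r}\Big[\varphi(\tilde x+a+Bv)-\varphi(x+a)-\langle B\nabla\varphi(x+a),\,r\zeta+v\rangle\Big]^+ .$$

A family is *$\varepsilon$-regular* if it takes values in some $K_{n_0}$ and

$$\mathbf E\Big[\rho_h(Bz(T))+\int_0^T\rho_{\ell(t)}(Bz(t))\,dt\Big]\le C_0r^2\quad\text{for all } n\ge n_0,\ \sqrt\varepsilon\le r\le1 . \tag{4.2}$$

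Here $C_0=C_0(L,T,B)$ is the constant produced in Lemma 4.6.

For two families $u,u'$ put
$$\tau_r=\inf\{t:|z'(t)-z(t)|\ge r\}\wedge T .$$

**Lemma 4.2.** *Let $u,u'$ be $\varepsilon$-optimal and $\varepsilon$-regular. Then, for $\sqrt\varepsilon\le r\le1$ and $\Lambda>0$,*

$$\mathbf P\Big(\sup_{t\le\tau_r}|B(Y'(t)-Y(t))|>\Lambda r\Big)\le \frac C\Lambda . \tag{4.3}$$

**Proof.** Take $n$ large enough for (4.2) to apply to both families. For a stopping time $\tau\le\tau_r$ put

$$\delta=z'(\tau)-z(\tau),\qquad \eta=B(Y'(\tau)-Y(\tau)),\qquad A=\{\langle\eta,r\zeta-\delta\rangle<0\}.$$

Then $\delta\in K_n$ and $|\delta|\le r$. Obtain $\hat u,\hat u'$ from $u,u'$ by exchanging the two controls after time $\tau$ on $A$. When $x$ and the auxiliary randomness are frozen, these are admissible controls. Start $\hat u$ from $\tilde x$ and $\hat u'$ from $x$. Both points have law $\gamma$, so

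$$2\mathbf V\le\mathbf E\big[J(\tilde x,\hat u)+J(x,\hat u')\big]. \tag{4.4}$$

The exchange preserves the sum of the control costs. On $A\cap\{t\ge\tau\}$ the two new states are
$$\tilde x+Bz'(t)-B\delta\quad\text{and}\quad X(t)+B\delta .$$
Elsewhere they are $\tilde x+Bz(t)$ and $X'(t)$. Apply the definition of $\rho_\varphi$ to the first state and (3.1) to the second. The sum of the two values of $\varphi$ at time $t$ is then at most

$$\begin{aligned}&\varphi(X)+\varphi(X')+\langle B\nabla\varphi(X),r\zeta\rangle+1_{A\cap\{t\ge\tau\}}\langle B(\nabla\varphi(X')-\nabla\varphi(X)),r\zeta-\delta\rangle\\&\qquad+\rho_\varphi(Bz)+\rho_\varphi(Bz')+Cr^2 .\end{aligned}$$

The third term has mean zero. Integrate the running costs, add the terminal costs, and condition the fourth term on $\mathbf F_\tau$ and $\zeta$. By (4.2) and (4.4),

$$\mathbf E\,\langle\eta,r\zeta-\delta\rangle^-\le2\varepsilon+Cr^2\le Cr^2 .$$

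Given $(x,\omega)$, we have $\langle\eta,r\zeta-\delta\rangle\le r|P_n\eta|(g+1)$ for a standard normal variable $g$. Since $\mathbb E(g+1)^->0$, it follows that $\mathbf E|P_n\eta|\le Cr$. Letting $n\to\infty$ gives $\mathbf E|\eta|\le Cr$.

Now take $\tau=\tau_r\wedge\inf\{t:|B(Y'(t)-Y(t))|>\Lambda r\}$. By right continuity, $|\eta|\ge\Lambda r$ on the event in (4.3). ∎

**Lemma 4.3.** *If $u_k,u_k'$ are $\varepsilon_k$-optimal and $\varepsilon_k$-regular, and $\varepsilon_k\to0$, then $\|u_k-u_k'\|_\gamma\to0$.*

**Proof.** We omit the index $k$. By Lemma 4.1,

$$u'-u=-B(Y'-Y)+e,\qquad \|e\|_\gamma\to0 . \tag{4.5}$$

Fix $r_0\in(0,1]$, $\Lambda\ge1$ and an integer $N\ge8\Lambda T$. Put $r_j=2^{-j}r_0$ and $E=\{\sup_t|z'-z|\ge r_0\}$.

On $E$, the function $|z'-z|$ increases by $r_j/2$ over each of the non-overlapping intervals $[\tau_{r_{j+1}},\tau_{r_j}]$, $0\le j<N$. At least half of these intervals have length at most $1/(4\Lambda)$. For each such $j$, (4.5) implies

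$$\sup_{t\le\tau_{r_j}}|B(Y'-Y)|>\Lambda r_j\qquad\text{or}\qquad\int_0^T|e|\,dt\ge r_j/4 .$$

For large $k$, Lemma 4.2 applies to all these scales. Counting the indices gives

$$\mathbf P(E)\le\frac2N\sum_{j<N}\Big[\frac C\Lambda+\mathbf P\Big(\int_0^T|e|\,dt\ge\frac{r_j}4\Big)\Big].$$

Thus $\limsup_k\mathbf P(E)\le2C/\Lambda$. Off $E$ we have $\tau_{r_0}=T$. Choosing $r_0=\Lambda^{-2}$ and using (4.3) once more, we obtain

$$\limsup_k\mathbf P\Big(\sup_{t\le T}|B(Y'-Y)|>1/\Lambda\Big)\le 3C/\Lambda .$$

Since $\Lambda$ is arbitrary and $Y,Y'$ are bounded, $\|B(Y'-Y)\|_\gamma\to0$. The claim follows from (4.5). ∎

### Gaussian estimates

It remains to construct regular families. In Case II, Taylor's formula does not give (4.2), because the resulting bound involves $\operatorname{tr}R$. We use instead the generator of (4.1),

$$\mathcal L\varphi=\sum_{k\le n}\big(b_k^2\,\partial_k^2\varphi-b_k^{-2}\langle x,e_k\rangle\,\partial_k\varphi\big).$$

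Let $\mathcal C$ be the class of $1$-Lipschitz functions on $K$ with $1$-Lipschitz gradient. Let $\mathcal C_n\subset\mathcal C$ consist of those that are smooth in the first $n$ variables. Mollification in these variables approximates any $\varphi\in\mathcal C$ by elements of $\mathcal C_n$, uniformly together with the gradient.

**Lemma 4.4.** *In Case II the following hold, with constants independent of $n$.*

*(i) For every real $\theta$ and every $\varphi\in\mathcal C_n$, we have $\int e^{\theta\mathcal L\varphi}d\gamma\le C(\theta)$.*

*(ii) Let $a:K\to K_n$ be Borel with $|R^{-1}a|\le C_1$, and let $\nu$ be the law of $x+a(x)$ under $\gamma$. Then, for $\varphi\in\mathcal C$ and $0<r\le1$,*
$$\mathbf E\,\rho_\varphi(a(x))\le Cr^2\big(1+C_1+\operatorname{Ent}(\nu|\gamma)\big).$$

**Proof.** (i) Under $\gamma$ the variables $g_k=b_k^{-2}\langle x,e_k\rangle$ are independent and standard normal. Let $m$ be the number of indices $k\le n$ with $|\theta|b_k^2>1/2$. It is bounded in terms of $\theta$ and $B$. The first $m$ terms of $\mathcal L\varphi$ are bounded in absolute value by $\sum_{k\le m}(b_k^2+|g_k|)$.

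Freeze all the variables except $g=(g_k)_{m<k\le n}$, and put $F(g)=\theta(\partial_k\varphi)_{m<k\le n}$. Then
$$|F|\le|\theta|,\qquad \|DF\|\le\tfrac12,\qquad \|DF\|_2\le|\theta|\,\|R\|_2 .$$
The map $g\mapsto g+F(g)$ is a diffeomorphism, so
$$\mathbb E\big[\det(I+DF)\,e^{-\langle F,g\rangle-|F|^2/2}\big]=1 .$$
For $\|A\|\le1/2$, the power series of the logarithm gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_2^2$. Hence
$$\mathbb E\,e^{\operatorname{div}F-\langle F,g\rangle}\le\exp\big(\theta^2/2+\theta^2\|R\|_2^2\big).$$
The exponent on the left is $\theta$ times the remaining terms of $\mathcal L\varphi$, and $\|R\|_2=\|B\|_4^2<\infty$. Integration over the frozen variables proves (i).

(ii) We first show that, for some $c=c(B)>0$,

$$\mathbf E\exp\big(c\,\rho_\varphi(0)/r^2\big)\le2 . \tag{4.6}$$

By Fatou's lemma we may assume $\varphi\in\mathcal C_n$. Put $G=P_nB\nabla\varphi$. Itô's formula for (4.1), together with (3.1) at $\tilde x$, gives

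$$\rho_\varphi(0)\le\Big|\int_0^s\mathcal L\varphi(x_t)dt\Big|+\sqrt2\Big|\int_0^s\langle G(x_t)-G(x_0),dW\rangle\Big|+r|G(x_s)-G(x_0)|+Cr^2. \tag{4.7}$$

We claim that for $q\ge2$

$$\|G(x_t)-G(x_0)\|_{L^q}\le C\sqrt{qt}. \tag{4.8}$$

Let $\Theta$ be the diagonal matrix with entries $\vartheta_k\in[0,\pi/2]$, where $\cos\vartheta_k=e^{-t/b_k^2}$ and $k\le n$. Then $\vartheta_k\le C\sqrt t/b_k$. In the first $n$ coordinates, $(x_0,x_t)$ has the law of the endpoints of the path
$$x(\alpha)=R\big(\cos(\alpha\Theta)g+\sin(\alpha\Theta)g'\big),\qquad 0\le\alpha\le1,$$
where $g,g'$ are independent standard Gaussian vectors. The other coordinates are constant. The velocity of the path is $R\Theta g''(\alpha)$, where $g''(\alpha)$ is standard Gaussian and independent of $x(\alpha)$. Writing $D^2\varphi$ for the Hessian in the first $n$ variables, we have
$$\|B\,D^2\varphi\,R\Theta\|_2\le C\sqrt t\,\|B\,D^2\varphi\,B\|_2\le C\sqrt t\,\|B\|_4^2 .$$
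Differentiating $G$ along the path and applying (F2) and Minkowski's inequality proves (4.8).

By (i) with $\theta=\pm1$, we have $\|\mathcal L\varphi\|_{L^q(\gamma)}\le Cq$. So (4.7), (4.8) and (F2) yield $\|\rho_\varphi(0)\|_{L^q}\le Cqr^2$ for all $q\ge2$. This implies (4.6).

Write $\rho^0(x,W)$ for $\rho_\varphi(0)$ as a function of the starting point and the Brownian path. The solution of (4.1) started from $x+a$ equals $\tilde x+e^{-sR^{-1}}a$ at time $s$. This point is within $sC_1$ of $\tilde x+a$. Therefore
$$\rho_\varphi(a(x))\le\rho^0(x+a(x),W)+sC_1 .$$
The law of $(x+a(x),W)$ has entropy $\operatorname{Ent}(\nu|\gamma)$ relative to that of $(x,W)$. Now apply (F1) and (4.6). ∎

### The entropy of optimal states

**Lemma 4.5.** *Let $U$ be Lipschitz and semiconcave on $K_n$, let $\alpha>0$ and $c\in K_n$, and let $S(\xi)$ be a Borel choice of a minimizer of*
$$y\mapsto U(y)+\frac1{2\alpha}|B^{-1}(y-\xi-c)|^2 .$$
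*If a random vector $\xi$ has a Lebesgue density $f$, then $y=S(\xi)$ has a density $\tilde f$. Almost surely $U$ is twice differentiable at $y$ in the sense of (F3), and*
$$\tilde f(y)\le f(\xi)\exp\big(\alpha\operatorname{tr}(R\,D^2U(y))\big).$$

**Proof.** Let $\Gamma$ be the closed set of points that are minimizers for some $\xi$. At each point of $\Gamma$, the function $U$ is touched from above and from below by paraboloids of fixed opening. So it is differentiable there.

For $y,y'\in\Gamma$, both first order Taylor polynomials approximate $U$ within a constant times $|y-y'|^2$ on the ball of radius $|y-y'|$ about $y$. Comparing their slopes shows that $\nabla U$ is Lipschitz on $\Gamma$. The size of this Lipschitz constant will not matter.

Thus $\mathcal T(y)=y-c+\alpha R\nabla U(y)$ is Lipschitz on $\Gamma$, and the first order condition gives $\mathcal T\circ S=\mathrm{id}$. Since $\mathcal T$ maps null sets to null sets, $y$ has a density. The area formula on the Borel set $S(K_n)=\{y\in\Gamma:S(\mathcal T y)=y\}$ gives, almost surely,
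$$\tilde f(y)=f(\xi)\,\big|\det(I+\alpha R\,D^2U(y))\big| .$$
This matrix is similar to $I+\alpha B\,D^2U(y)B$, which is nonnegative by minimality. Apply $1+t\le e^t$ to its eigenvalues. ∎

Call a control *simple* if it is constant on the intervals $(t_i,t_{i+1}]$ of a finite partition, with $\mathcal F_{t_i}$-measurable values in a finite subset of some $K_n$. Simple controls are dense in $\mathcal U$.

For a simple control $v$ and $\lambda\in[0,1/4]$ with $4\lambda\sup|B^{-1}v|\le1$, put
$$J_\lambda(x,u)=J(x,u)-\lambda\|u-v\|^2 .$$
Define $V_\lambda$, $\mathbf J_\lambda$ and $\mathbf V_\lambda$ accordingly. This perturbation will let us pass from regular families to arbitrary minimizing sequences.

**Lemma 4.6.** *For such $v,\lambda$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-regular family $u$ with $|u|\le C$ and $\mathbf J_\lambda(u)\le\mathbf V_\lambda+\varepsilon$. The constants $C$ and $C_0$ depend only on $L,T,B$.*

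**Proof.** Up to a term independent of $u$, the running control cost in $J_\lambda$ is $\frac\kappa2|u-w|^2$, where
$$\kappa=1-2\lambda\in[\tfrac12,1],\qquad w=-2\lambda v/\kappa,\qquad |B^{-1}w|\le1 .$$

*Step 1: a finite problem.* By separability of $K$, the common Lipschitz bound and monotone convergence, there are finitely many simple controls $v^1,\dots,v^m$ with
$$\int\min_jJ_\lambda(x,v^j)\,\gamma(dx)\le\mathbf V_\lambda+\varepsilon/2 .$$
Choose $n$, a partition $0=t_0<\dots<t_N=T$ with steps $\Delta_i\le\varepsilon'$, and increasing finite $\sigma$-algebras $\mathcal G_i\subset\mathcal F_{t_i}$. We choose them so that, on $(t_i,t_{i+1}]$, the controls $w,v^1,\dots,v^m$ are constant in time, $\mathcal G_i$-measurable and $K_n$-valued. Null atoms are discarded.

Put $m_i=\Delta_i+1_{\{i=N-1\}}$. Let $\varphi_i$ be a mollification, in the first $n$ variables and at scale $\varepsilon'$, of
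$$\mathbb E\Big[\int_{t_i}^{t_{i+1}}\ell(t,\cdot)\,dt+1_{\{i=N-1\}}h\,\Big|\,\mathcal G_i\Big].$$
In Case II we have $\varphi_i/(Lm_i)\in\mathcal C_n$ on each atom. Consider the problem of minimizing

$$\mathbb E\sum_{i<N}\Big[\frac\kappa2\Delta_i|u_i-w_i|^2+\varphi_i(X_{i+1})\Big],\qquad X_{i+1}=X_i+\Delta_iBu_i,\quad X_0=x, \tag{4.9}$$

over $\mathcal G_i$-measurable $u_i\in K_n$. Up to the constant already dropped, (4.9) differs from $J_\lambda(x,u)$ by at most $C\varepsilon'(1+\|u\|)$.

This is a coercive finite dimensional problem on a finite tree. Let $V_i$ be its value function at step $i$, with $V_N=0$, and put $U_i=\varphi_i+\mathbb E[V_{i+1}|\mathcal G_i]$. These functions are Lipschitz and semiconcave, since $V_i$ is an infimum of functions having these properties uniformly.

Dynamic programming with Borel selections gives a family $u$ of minimizers. On each atom of $\mathcal G_i$, with $(I-P_n)x$ frozen, the step $X_i\mapsto X_{i+1}$ is a map $S$ as in Lemma 4.5, with
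$$U=U_i,\qquad \alpha=\Delta_i/\kappa,\qquad c=\Delta_iBw_i .$$
Until the end of Step 2, derivatives are taken in the first $n$ variables. The first order condition for (4.9) is

$$\kappa(u_i-w_i)=-Bp_i,\qquad p_i=\mathbb E\Big[\sum_{j\ge i}\nabla\varphi_j(X_{j+1})\,\Big|\,\mathcal G_i\Big]. \tag{4.10}$$

Since $|p_i|\le L_1$, we obtain

$$|B^{-1}u_i|\le C,\qquad |R^{-1}(X_j-X_i)|\le C\quad\text{for all } i,j. \tag{4.11}$$

In particular, $\mathbf J_\lambda(u)\le\mathbf V_\lambda+\varepsilon$ if $\varepsilon'\le\varepsilon$ is small enough.

In Case I this finishes the proof. Indeed, (3.1) gives
$$\rho_\varphi(a)\le Lr^2|x|+L|\tilde x-x|^2+Cr^2$$
for every $a$, and the mean of the right side is at most $Cr^2$ because $\operatorname{tr}R<\infty$. From now on we are in Case II.

*Step 2: the entropy bound.* For fixed $\omega$, let $\nu_i$ be the image of $\gamma$ under $x\mapsto X_i$. By induction, Lemma 4.5 shows that $\nu_i$ has a density $f_i$ with respect to $\gamma$.

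For fixed $x$, using the optimal future controls from a different state gives a smooth upper bound for $U_i$. This bound agrees with $U_i$ at $X_{i+1}$. Hence, almost everywhere,

$$D^2U_i(X_{i+1})\le\mathbb E\Big[\sum_{j\ge i}D^2\varphi_j(X_{j+1})\,\Big|\,\mathcal G_i\Big]. \tag{4.12}$$

Put $g_i=R^{-1}P_nX_i$. By (4.10), $g_{i+1}-g_i=\Delta_iB^{-1}w_i-\alpha p_i$. Lemma 4.5 and the form of the Gaussian density give

$$\begin{aligned}\log f_{i+1}(X_{i+1})-\log f_i(X_i)&\le\alpha\operatorname{tr}\big(R\,D^2U_i(X_{i+1})\big)+\tfrac12|g_{i+1}|^2-\tfrac12|g_i|^2\\
&\le\alpha\Big[\operatorname{tr}\big(R\,D^2U_i(X_{i+1})\big)-\langle g_{i+1},p_i\rangle\Big]+\Delta_i\langle g_{i+1},B^{-1}w_i\rangle\\
&\le\alpha\,\mathbb E\Big[\sum_{j\ge i}\mathcal L\varphi_j(X_{j+1})\,\Big|\,\mathcal G_i\Big]+\Delta_i\langle g_0,B^{-1}w_i\rangle+C\Delta_i .\end{aligned} \tag{4.13}$$

The last line uses (4.10), (4.12) and the bound $|g_j-g_i|\le C$ from (4.11).

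The right side of (4.13) is integrable. So the numbers
$$H_i=\mathbb E\operatorname{Ent}(\nu_i|\gamma)=\mathbf E\log f_i(X_i)$$
are finite, and $H_0=0$. Let $H=\max_iH_i$. For $\theta>0$, apply (F1) and Lemma 4.4(i) on each atom of $\mathcal G_j$. This gives
$$\mathbf E\,\mathcal L\varphi_j(X_{j+1})\le\frac{Lm_j}\theta\big(H+\log C(\theta)\big).$$
The term of (4.13) containing $g_0$ has mean zero, because $w$ does not depend on $x$. Summing (4.13), and using $\alpha\le2\Delta_i$ and $L\sum m_j=L_1$, we find
$$H\le\frac{2TL_1}\theta\big(H+\log C(\theta)\big)+CT .$$
With $\theta=4TL_1$ we conclude that $H\le C$, independently of $n$, the partition and the tree.

*Step 3: regularity.* Fix $(t,\omega)$ with $t\in(t_i,t_{i+1}]$. Apply Lemma 4.4(ii), in any dimension $n'\ge n$, to $\varphi=\ell(t,\omega,\cdot)/L$ and $a(x)=X_{i+1}-x$. Its hypothesis holds by (4.11). Do the same for $h$ with $a(x)=X_N-x$. After integration in $(t,\omega)$, Step 2 gives (4.2) with $z(t_{i+1})$ in place of $z(t)$.

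Finally, $|z(t)-z(t_{i+1})|\le C\varepsilon'\le Cr^2$. By (E2), replacing one by the other changes the remainder by at most $Cr^2+r|\langle e,\zeta\rangle|$, where $e$ is independent of $\zeta$ and $|e|\le Cr^2$. This has mean at most $Cr^2$, uniformly in $n'$. ∎

## 5. Existence and uniqueness of optimal controls

We can now prove the main existence result, stated in the original setting of Section 3.

**Theorem 5.1.** *Consider problem (1.1)–(1.2) with an arbitrary martingale $M$ and an arbitrary horizon $T$. Assume one of the following:*

*(a) (E2) holds and $B\in L_4(\mathcal O,K)$; in this case put $\gamma=N(0,(BB^*)^2)$.*

*(b) (E1) holds and $B\in L_2(\mathcal O,K)$; in this case put $\gamma=N(0,BB^*)$.*

*Then the set $\mathcal W$ of initial states at which the problem is well posed is a dense $G_\delta$ subset of $K$, and*
$$\gamma\{x:\bar x+x\in\mathcal W\}=1\qquad\text{for every }\bar x\in K .$$

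**Proof.** Make the reductions of Section 4. Lemma 4.6, with $\lambda=0$ and $\varepsilon\downarrow0$, gives a sequence of families which is Cauchy by Lemma 4.3. Its limit $u_*$ satisfies $\mathbf J(u_*)=\mathbf V$. Hence $u_*^x$ is optimal at $x$ for $\gamma$-almost every $x$.

Fix a simple control $v$, and define the upper semicontinuous function
$$D_v(x)=\lim_{\varepsilon\downarrow0}\sup\{\|u-v\|^2:J(x,u)\le V(x)+\varepsilon\}.$$
From the definitions,

$$V_\lambda(x)\le V(x)-\lambda D_v(x). \tag{5.1}$$

For small $\lambda>0$, let $u_\lambda$ be the family of Lemma 4.6 with $\varepsilon=\lambda^2$. It is bounded and $\mathbf V_\lambda\le\mathbf V$, so $\mathbf J(u_\lambda)\le\mathbf V+C_v\lambda$ for some $C_v\ge1$. It is also $C_v\lambda$-regular. By Lemma 4.3, $u_\lambda\to u_*$ as $\lambda\downarrow0$. Moreover,
$$\mathbf V_\lambda\ge\mathbf J_\lambda(u_\lambda)-\lambda^2\ge\mathbf V-\lambda\|u_\lambda-v\|_\gamma^2-\lambda^2 .$$
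Combine this with (5.1), divide by $\lambda$ and let $\lambda\downarrow0$. We get
$$\int D_v\,d\gamma\le\int\|u_*^x-v\|^2\,\gamma(dx).$$
But $D_v(x)\ge\|u_*^x-v\|^2$ whenever $u_*^x$ is optimal. So equality holds for almost every $x$, and then
$$d(x)\le2D_v(x)^{1/2}=2\|u_*^x-v\| .$$

The map $x\mapsto u_*^x$ is essentially separably valued. Let $v$ run through a countable set of simple controls whose closure contains almost all its values. It follows that $d=0$ almost everywhere, which is the assertion about $\gamma$.

Every ball centered at $0$ has positive $\gamma$-measure, so $\bar x$ lies in the closure of $\mathcal W$. As $\bar x$ was arbitrary, $\mathcal W$ is dense. It is a $G_\delta$ set by Section 3. ∎

For the present model, this yields a solvability result of the kind asked for in [1, Remark 6.3].

**Corollary 5.2.** *Assume (E2) and $B\in L_4(\mathcal O,K)$. For every $x$ in the dense $G_\delta$ set $\mathcal W$, the forward-backward system*
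$$\begin{cases}dX(t)=-BB^*Y(t)\,dt+dM(t), & X(0)=x,\\ -dY(t)=\nabla\ell(t,X(t))\,dt-dN(t), & Y(T)=\nabla h(X(T)),\end{cases}$$
*has an adapted solution on the given filtered space, with $N$ a martingale starting at $0$. Exactly one of its solutions gives an optimal control $u=-B^*Y$.*

**Proof.** Take the optimal control at $x$ and its adjoint process. The computation of Lemma 4.1, for this single $x$ and $\varepsilon=0$, gives $u=-B^*Y$. Conversely, the optimal control determines $X$, and $X$ determines $Y$ and $N$. ∎

## 6. Sharpness of the exponents

In this section $\Omega$ is the canonical space of a two dimensional Brownian motion $(\beta,\beta')$, with its augmented filtration. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For $j\ge1$ put
$$t_j=1/j,\qquad \xi_j=\operatorname{sign}\big(\beta(t_j)-\beta(t_{j+1})\big),\qquad \pi_j=\xi_1\cdots\xi_{j-1},$$
with $\pi_1=1$. Let $\Sigma$ be the set of $\mathcal F_1$-measurable random signs. For $\sigma\in\Sigma$ put
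$$\sigma_j=\sigma\pi_j,\qquad I_j(\sigma)=\int_{t_j}^1\mathbb E\,|\mathbb E_t\sigma_j|^2\,dt .$$

For $m\ge2$ and an $\mathcal F_{t_m}$-measurable sign $\chi$, let $\Theta_{m,\chi}:\Omega\to\Omega$ multiply the increments of $\beta$ on $[t_m,t_{m-1}]$ by $\chi$, leaving all other increments unchanged. This is a measure preserving involution that preserves each $\mathcal F_t$. It fixes $\pi_j$ for $j<m$, and multiplies $\pi_j$ by $\chi$ for $j\ge m$.

Both counterexamples rest on the following lemma.

**Lemma 6.1.** *Let $\Phi=\sum_{j\ge1}\Phi_j$ be a functional on $\Sigma$ with $\sum_j\sup|\Phi_j|<\infty$. Let $\alpha_j=\alpha\,4^{-j}j^{-2}$ for some $\alpha>0$. Suppose that:*

*(a) $\Phi_j(\sigma\circ\Theta_{m,\chi})=\Phi_j(\sigma)$ whenever $j<m$;*

*(b) there are constants $k_j$ such that $|\Phi_j(\sigma)-k_j-\alpha_jI_j(\sigma)|\le10^{-4}j^{-6}\alpha_j$ for all $j$ and $\sigma$.*

*Then $\Phi$ does not attain its supremum on $\Sigma$.*

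**Proof.** For $\sigma\in\Sigma$ put $\mu_m=\mathbb E_{t_m}\sigma_m$ and $c_m=\mathbb E|\mu_m|$. Then $c_1=1$. Also $c_{m+1}\le c_m$, because $\mu_{m+1}=\mathbb E_{t_{m+1}}[\mu_m\xi_m]$.

We have $c_m\to0$. Indeed, $\sigma$ is an $L^1$ limit of bounded variables $\sigma'$ that depend only on the Brownian increments after some time $t_k$. For such a variable and $m>k$, the factor $\xi_{m-1}$ of $\sigma'\pi_m$ is independent of the other factors and of $\mathcal F_{t_m}$. So $\mathbb E_{t_m}[\sigma'\pi_m]=0$.

Suppose now that $\sigma$ is a maximizer. Fix $m\ge1$ and $N\ge m+2$, and put
$$\chi=\operatorname{sign}(\mu_m)\,\pi_m\pi_N .$$
This is $\mathcal F_{t_m}$-measurable, since $\pi_m\pi_N=\xi_m\cdots\xi_{N-1}$. If $m\ge2$, let $\Theta=\Theta_{m,\chi}$ and $\tilde\sigma=\sigma\circ\Theta$. If $m=1$, let $\Theta$ be the identity and $\tilde\sigma=\chi\sigma$. In both cases
$$\Phi_j(\tilde\sigma)=\Phi_j(\sigma)\quad(j<m),\qquad \tilde\sigma_j=\chi\,(\sigma_j\circ\Theta)\quad(j\ge m).$$

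For $j\ge m$, the times $t\ge t_m$ therefore contribute equally to $I_j(\tilde\sigma)$ and $I_j(\sigma)$. Further,
$$\mathbb E_{t_m}\sigma_j=\mu_m\pi_m\pi_j,\qquad \mathbb E_{t_m}\tilde\sigma_j=|\mu_m|\,\pi_j\pi_N .$$
For $m\le j\le N$, the sign $\pi_j\pi_N$ is $\mathcal F_{t_j}$-measurable. Hence, for $t_j\le t\le t_m$,
$$|\mathbb E_t\tilde\sigma_j|=\mathbb E_t|\mu_m|\ge|\mathbb E_t\sigma_j| .$$
So $I_j(\tilde\sigma)\ge I_j(\sigma)$ for these $j$.

Take in particular $j=m+2$ and $t_{m+2}\le t\le t_{m+1}$. Then $\mathbb E|\mathbb E_t\tilde\sigma_j|=c_m$ and $\mathbb E|\mathbb E_t\sigma_j|\le c_{m+1}$. Since $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$, Jensen's inequality gives
$$I_{m+2}(\tilde\sigma)-I_{m+2}(\sigma)\ge(t_{m+1}-t_{m+2})(c_m-c_{m+1})^2 .$$

Use (b) in the inequality $\Phi(\tilde\sigma)\le\Phi(\sigma)$, bound the terms with $j>N$ by $0\le I_j\le1$, and let $N\to\infty$. We obtain
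$$\alpha_{m+2}(t_{m+1}-t_{m+2})(c_m-c_{m+1})^2\le2\cdot10^{-4}\sum_{j\ge m}j^{-6}\alpha_j\le\tfrac83\cdot10^{-4}m^{-6}\alpha_m .$$
As $\alpha_m\le144\,\alpha_{m+2}$ and $t_{m+1}-t_{m+2}\ge1/(6m^2)$, this gives $c_m-c_{m+1}\le0.48\,m^{-2}$. Summing over $m$ yields $1\le0.48\sum m^{-2}<0.8$, a contradiction. ∎

Let $K_0=\bigoplus_{j\ge1}E_j$ with $\dim E_j=n_j$, and let $B_0$ act as $2^{-j}$ on $E_j$. For $x\in K_0$ and a bounded $\mathcal F_1$-measurable vector $A\in K_0$, put
$$\Psi(A)=\mathbb E\langle A,x\rangle+\frac12\int_0^1\mathbb E\,|B_0\mathbb E_tA|^2dt .$$
Completing the square shows that

$$\min_u\ \mathbb E\Big[\frac12\int_0^1|u|^2dt-\Big\langle A,\,x+B_0\int_0^1u\,dt\Big\rangle\Big]=-\Psi(A), \tag{6.1}$$

and the minimum is attained at $u(t)=B_0\mathbb E_tA$.

In both constructions, the random data in $E_j$ are functions of the increments of $\beta'$ on $[t_j-d_j,t_j]$, where $d_j=10^{-6}j^{-6}$. Thus they are independent of $\mathcal F_{t_j-d_j}$, known at time $t_j$, and fixed by every $\Theta_{m,\chi}$.

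**Theorem 6.2.** *There exist a separable Hilbert space $K$, an operator $B\in\bigcap_{p>4}L_p(\mathcal O,K)$, a bounded continuous martingale $M$ in a Brownian filtration, and a deterministic function $h\in C^\infty(K)$, bounded together with each of its derivatives, with the following property. For $\ell=0$ and $T=2$, problem (1.1)–(1.2) has no optimal control at any point of some ball centered at $0$.*

**Proof.** Take $n_j=n_*j^{14}16^j$, with $n_*$ a large integer. Put
$$\mathcal O=K_0,\qquad K=K_0\oplus K_0,\qquad Bu=(B_0u,0).$$
Then $\|B\|_p^p=\sum n_j2^{-jp}<\infty$ for every $p>4$. Let $w_j$ be uniformly distributed on the unit sphere of $E_j$, generated as described above, and put
$$\eta=\sum_jj^{-1}\pi_jw_j,\qquad M(t)=(0,\mathbb E_t\eta).$$

Choose a smooth function $\psi$ with $-|s|\le\psi(s)\le0$, and $\psi(s)=-|s|$ for $|s|\ge1/16$. Choose a smooth compactly supported function $\phi$ with $0\le\phi\le1$ and $\phi=1$ on $[0,10]$. Define
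$$h(x,y)=\phi(|x|^2+|y|^2)\,\psi(\langle x,y\rangle).$$

Fix an initial state $(x,y)$ of norm at most $r_*\le1/2$, and put $\Phi(\sigma)=\Psi(\sigma(\eta+y))$ for $\sigma\in\Sigma$.

*Reduction to $\Phi$.* Put $D=|B_0(\eta+y)|^2$. The component in $E_1$ shows that $D\ge1/16$. For a control $u$ let
$$S=\Big\langle\eta+y,\ x+B_0\int_0^1u\,dt\Big\rangle .$$
Since $h(x',y')\ge-|\langle x',y'\rangle|$ everywhere,

$$\frac12\int_1^2|u|^2dt+h(X(2))\ge-|S|-\frac D2 . \tag{6.2}$$

By (6.1), the cost of $u$ is therefore at least $-\Phi(\operatorname{sign}S)-\mathbb ED/2$.

Conversely, given $\sigma\in\Sigma$, use $u(t)=B_0\mathbb E_t[\sigma(\eta+y)]$ on $[0,1]$ and $u=\operatorname{sign}(S)B_0(\eta+y)$ on $(1,2]$. Then $|X(2)|^2\le10$, and the inner product of the two components of $X(2)$ has modulus $|S|+D\ge1/16$. So equality holds in (6.2), and the cost is at most $-\Phi(\sigma)-\mathbb ED/2$.

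Thus an optimal control would produce a maximizer of $\Phi$.

*Application of Lemma 6.1.* Let $\alpha_j=\frac12 4^{-j}j^{-2}$. Expanding $\Psi$ gives $\Phi=\sum\Phi_j$, where

$$\begin{aligned}\Phi_j(\sigma)={}&\alpha_j\int_0^1\mathbb E\,|\mathbb E_t[\sigma_jw_j]|^2dt+j^{-1}\mathbb E[\sigma_j\langle w_j,x\rangle]\\&+4^{-j}j^{-1}\int_0^1\mathbb E\big[\mathbb E_t\sigma\cdot\mathbb E_t[\sigma_j\langle w_j,y\rangle]\big]dt ,\end{aligned}$$

except that $\Phi_1$ also contains the term

$$\langle x,y\rangle\,\mathbb E\sigma+\tfrac12|B_0y|^2\int_0^1\mathbb E|\mathbb E_t\sigma|^2dt . \tag{6.3}$$

Condition (a) follows from the properties of $\Theta_{m,\chi}$.

For (b), note that $\mathbb E|\langle w_j,e\rangle|\le n_j^{-1/2}|e|$ for every fixed $e$. So the second and third terms of $\Phi_j$ have total modulus at most $2j^{-1}n_j^{-1/2}$. In the first term, the quantity $|\mathbb E_t[\sigma_jw_j]|$ behaves as follows:

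* it equals $|\mathbb E_t\sigma_j|$ for $t\ge t_j$;
* it is at most $1$ for $t_j-d_j<t<t_j$;
* it is at most $n_j^{-1/2}$ for $t\le t_j-d_j$, as one sees by testing against an $\mathcal F_t$-measurable unit vector.

Apart from (6.3), we thus have
$$\frac{|\Phi_j-\alpha_jI_j|}{\alpha_j}\le d_j+n_j^{-1}+4^{j+1}j\,n_j^{-1/2}\le\big(10^{-6}+5n_*^{-1/2}\big)j^{-6}.$$
The term (6.3) has modulus at most $2r_*^2$. So (b) holds with $k_j=0$ when $n_*$ is large and $r_*$ is small. Lemma 6.1 completes the proof. ∎

In this construction, the initial state favors one of the two signs in $E_j$ by an amount of order $n_j^{-1/2}$. If the cost need only be concave, this advantage can be reduced to nearly $n_j^{-1}$.

**Theorem 6.3.** *There exist a separable Hilbert space $K$, an operator $B\in\bigcap_{p>2}L_p(K,K)$, and a random terminal cost $h$ in a Brownian filtration, concave and $2$-Lipschitz in $x$, with the following property. For $M=0$, $\ell=0$ and $T=1$, problem (1.1)–(1.2) has no optimal control at any $x$ with $|x|\le1$.*

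**Proof.** Here $c$ and $C$ denote absolute constants. Take $K=\mathcal O=K_0$ and $B=B_0$, with
$$\delta_j=\delta j^{-6},\qquad n_j=n_*j^{13}4^j,\qquad N_j=\lfloor\exp(c\,\delta_j^2n_j)\rfloor .$$
We shall choose $\delta$ small and then the integer $n_*$ large. Clearly $B\in L_p$ for all $p>2$.

Consider $2N_j$ independent vectors with law $N(0,n_j^{-1}I)$ in $E_j$. Let $G_j$ be the event that each entry of their Gram matrix is within $\delta_j$ of the corresponding entry of the identity. By Bernstein's inequality and a union bound, $G_j$ has probability at least $1/2$ if $c$ is small and $\delta^2n_*$ is large.

Generate vectors with the conditional law given $G_j$, and split them into two sets $\mathcal A_j^+$ and $\mathcal A_j^-$ of size $N_j$. Put
$$s_j^\pm(x)=\max_{a\in\mathcal A_j^\pm}\langle a,x\rangle .$$
Conditioning at most doubles the mean of a nonnegative variable. So (F4) gives, for $|x|\le1$,

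$$\mathbb E|s_j^+(x)-s_j^-(x)|\le\frac C{\delta_jn_j},\qquad \mathbb E\max_{a\in\mathcal A_j^+\cup\mathcal A_j^-}|\langle a,x\rangle|\le C\delta_j . \tag{6.4}$$

Define
$$h(x)=-\max_{\sigma=\pm1}\ \sum_jj^{-1}s_j^{\sigma\pi_j}(x).$$
This is an infimum of linear functions of norm at most $2$, so it is concave and $2$-Lipschitz.

Fix $|x|\le1$. For $\sigma\in\Sigma$ let
$$\Phi_j(\sigma)=\sup\big\{\Psi(j^{-1}a): a\text{ is }\mathcal F_1\text{-measurable and } a\in\mathcal A_j^{\sigma_j}\big\}.$$
If $x_j$ is the component of $x$ in $E_j$, then $|\Phi_j|\le2j^{-1}|x_j|+4^{-j}$, which is summable. Put $\Phi=\sum\Phi_j$. The functional $\Psi$ is additive over the spaces $E_j$, so (6.1) gives $V(x)\le-\sup\Phi$.

For any control $u$, choose measurably a sign $\sigma$ and vectors attaining the maxima that define $h(X(1))$. Then (6.1) gives $J(x,u)\ge-\Phi(\sigma)$. Thus an optimal control would again produce a maximizer of $\Phi$.

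Condition (a) of Lemma 6.1 follows by composing the selections $a$ with $\Theta_{m,\chi}$. To check (b), let $t\ge t_j$ and $q=\mathbb P(\sigma_j=1|\mathcal F_t)$. For any selection $a$ we have $\mathbb E_ta=qa^++(1-q)a^-$, with $a^\pm$ in the convex hull of $\mathcal A_j^\pm$. Therefore

$$|\mathbb E_ta|^2\le q^2+(1-q)^2+\delta_j=\tfrac12\big(1+|\mathbb E_t\sigma_j|^2\big)+\delta_j . \tag{6.5}$$

For $t\le t_j-d_j$, the second bound in (6.4) gives $|\mathbb E_ta|\le C\delta_j$. Also $\langle a,x\rangle\le\max(s_j^+(x),s_j^-(x))$.

For a matching lower bound, choose $\mathcal F_{t_j}$-measurable vectors $a^\pm\in\mathcal A_j^\pm$ attaining $s_j^\pm(x)$, and take $a=a^{\sigma_j}$. For this selection the reverse of (6.5) holds with $-\delta_j$ in place of $\delta_j$, and $\langle a,x\rangle\ge\min(s_j^+(x),s_j^-(x))$.

Put
$$\alpha_j=\tfrac14\,4^{-j}j^{-2},\qquad k_j=j^{-1}\mathbb E\max\big(s_j^+(x),s_j^-(x)\big)+\alpha_j(1-t_j).$$
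The preceding bounds and (6.4) yield
$$\frac{|\Phi_j-k_j-\alpha_jI_j|}{\alpha_j}\le4d_j+C\delta_j+\frac{C\,4^jj}{\delta_jn_j}=\Big(4\cdot10^{-6}+C\delta+\frac C{\delta n_*}\Big)j^{-6}.$$
So (b) holds for small $\delta$ and large $n_*$, and Lemma 6.1 applies. ∎

Theorems 5.1, 6.2 and 6.3 together give the two equivalences stated in the introduction.

**Remark 6.4.** With a random cost and a nontrivial $\mathcal F_0$, existence in Theorem 6.2 can be made to fail at every initial state. Adjoin to $\mathcal F_0$ an independent variable $Z$ that takes each value of a countable dense set $\{z_i\}\subset K$ with positive probability, and use the cost $h(\cdot-Z)$. On $\{Z=z_i\}$, an optimal control at $x$ would be optimal for the original problem at $x-z_i$. For some $i$ this point lies in the ball of Theorem 6.2.

**Remark 6.5.** In [1] the covariance density of $M$ is assumed to be dominated by a fixed nuclear operator. Theorem 5.1 does not need this condition, and we do not claim it for the martingale of Theorem 6.2. Absorbing that martingale into $h$ gives a counterexample with $M=0$ and a smooth random cost. We leave open whether the exponents can be improved when the costs are deterministic and $M$ is a Wiener process.
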